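# CONTINUATION IN THE REYNOLDS NUMBER FINDS ASYMPTOTICALLY GLOBAL OPTIMA OF STEADY 3D FLOW WITH ENERGY-NORM CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract** We study $L^2$-tracking for steady buoyancy-driven flow in a three-dimensional container, with adiabatic but without dissipative heat. The controls are boundary heating and distributed sources, the latter penalized in the dual energy norm. The viscosity tends to zero at fixed Prandtl and Biot numbers. For data of any size, local minimizers are asymptotically globally optimal if and only if their diffusive fluxes tend to zero. This condition holds automatically when the viscosity is repeatedly halved and each local minimizer is obtained by descent from the previous one. The controls then converge to a unique limit, determined by the increment formula. In two dimensions, both the criterion and the continuation method can fail.

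**Keywords:** Buoyancy-driven flow, global optimality, increment formula, vanishing viscosity, continuation.

## 1. Introduction

Optimal control of steady incompressible flow is well understood near a given control, see e.g. [6,11]. Much less is known globally, and nonlinear tracking problems can have several minimizers [8]. Málek and Roubíček [16] for the Navier-Stokes system, and Roubíček [19] for buoyancy-driven flow, derived an exact increment formula for the cost. It makes the first-order conditions sufficient when the adjoint state is small in $W^{1,\infty}$, under hypotheses requiring a very small Reynolds number. A related criterion for semilinear equations is given in [2].

We treat the opposite regime $\nu\to0$, with no smallness of the data. The system is that of [19] in the case of $L^2$-tracking without dissipative heat. We add a distributed control, penalized in the dual of the energy space. For this problem we prove the following.

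- In three dimensions, local minimizers with vanishing diffusive fluxes are asymptotically globally optimal. So are saddle points with vanishing diffusive fluxes, unless their Morse index is very large (Theorem 9, Corollary 10).
- Continuation in the Reynolds number by local descent always approaches the global minimum. The number of continuation steps needed for a given accuracy is bounded independently of the (small) starting viscosity and of the local minimizers chosen (Theorem 11).
- In two dimensions, continuation can stay at local minimizers whose cost exceeds the minimum by a fixed amount (Theorem 15).

The main step is a converse to the criterion of [16,19]. As the diffusive fluxes vanish, the second-order *necessary* condition forces the pointwise convexity that those papers obtain from smallness. The distributed control and its norm are essential to the proof. We do not treat purely boundary control or an $L^2$-penalty on the distributed control, and we obtain no convergence rate.

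Several ideas come from elsewhere. Our dual problem is a steady analogue of Brenier's concave problem for the Euler equations [4]; see also [1]. Convergence of the *global* minima to the dual value is in line with the $h$-principle of Choffrut and Székelyhidi [7], where the planar case is also exceptional. Passing from second-order conditions to dual feasibility is the mechanism of the Burer-Monteiro method [3,5]. Our variations are wave packets as in [14], built with estimates for Sobolev flows from [9,10]. The continuation argument is a discrete form of Struwe's monotonicity trick [21].

## 2. The controlled system

Let $\Omega\subset\mathbb R^3$ be a bounded smooth domain with boundary $\Gamma$. The velocity $u$, pressure $p$ and temperature $\theta$ satisfy

$$(u\cdot\nabla)u-\nu\Delta u+\nabla p=g(1-\alpha_0\theta)+f_1,\qquad \operatorname{div}u=0,\tag{1a}$$

$$u\cdot\nabla\theta-\kappa\Delta\theta=\alpha_2\theta\,g\cdot u+f_2,\tag{1b}$$

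$$u=0,\qquad \kappa\frac{\partial\theta}{\partial n}+b\theta=h\quad\text{on }\Gamma.\tag{2}$$

The coefficients $\alpha_0,\alpha_2\in\mathbb R$ are arbitrary; $\alpha_2=0$ gives the Oberbeck-Boussinesq model. We assume

$$\kappa=\nu\kappa_0,\qquad b=\nu b_0,\qquad g=\nabla\varphi,\tag{3}$$

with fixed $\kappa_0>0$, $b_0\in L^\infty(\Gamma)$, $\operatorname{ess\,inf}b_0>0$ and $\varphi\in C^2(\bar\Omega)$. The heating $h$ lies in a nonempty bounded closed convex set $\mathfrak H_{\rm ad}\subset L^2(\Gamma)$.

Put $V=\{u\in W^{1,2}_0(\Omega;\mathbb R^3);\ \operatorname{div}u=0\}$ and $Z=V\times W^{1,2}(\Omega)$. Let $H$ be the closure of $Z$ in $L^2(\Omega;\mathbb R^4)$. We write $\|\cdot\|_p$ for $L^p$-norms and $(\cdot,\cdot)$ for $L^2$-products, adding the subscript $\Gamma$ on the boundary. For $z=(u,\theta)$ and $\lambda=(w,\vartheta)$ in $Z$, define

$$\begin{aligned}
\langle\mathcal Lz,\lambda\rangle&=(\nabla u,\nabla w)+\kappa_0(\nabla\theta,\nabla\vartheta)+(b_0\theta,\vartheta)_\Gamma,\\
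\langle\Pi_0(z,h),\lambda\rangle&=((u\cdot\nabla)u+\alpha_0\theta g,w)+(u\cdot\nabla\theta-\alpha_2\theta g\cdot u,\vartheta)-(h,\vartheta)_\Gamma,
\end{aligned}\tag{4}$$

and $\Pi_\nu(z,h)=\Pi_0(z,h)+\nu\mathcal Lz$. For $f=(f_1,f_2)\in Z^*$, the weak form of (1)–(2) is $\Pi_\nu(z,h)=f$.

With the weight $m=e^{-2\alpha_2\varphi}$, we norm $Z$ by

$$\|\lambda\|_Z^2=\|\nabla w\|_2^2+\kappa_0(m^{-1}\nabla\vartheta,\nabla\vartheta)+(m^{-1}b_0\vartheta,\vartheta)_\Gamma .\tag{5}$$

Let $\Lambda:Z\to Z^*$ be the Riesz map, and let $\|\cdot\|_*$ and $(\cdot,\cdot)_*$ be the dual norm and product. If $\alpha_2=0$, then $\Lambda=\mathcal L$. In general, $\|\mathcal Lz\|_*$ is equivalent to $\|z\|_Z$. The quantity $\nu\|z\|_Z$ measures the *diffusive fluxes*: the viscous stress, the conductive heat flux and the heat loss $b\theta$ at the wall.

Constants $c,C>0$ depend on the fixed data but not on $\nu$. The superscripts $1,2$ denote the momentum and heat components in $Z^*$.

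**Lemma 1** (Transport and diffusion are almost orthogonal.) *Let $0<\nu\le1$, $z\in Z$, $h\in\mathfrak H_{\rm ad}$, and put $E=1+\|z\|_2^2+\|\Pi_0(z,h)\|_*^2+\nu^2\|z\|_Z^2$. Then*

$$|(\Pi_0^i(z,h),\nu\mathcal L^iz)_*|\le C\sqrt\nu\,E,\qquad i=1,2.\tag{6}$$

*Proof.* Put $Mz=(u,m\theta)$. Since $\nabla m=-2\alpha_2mg$, we have $(u\cdot\nabla\theta-\alpha_2\theta g\cdot u)m\theta=u\cdot\nabla(m\theta^2/2)$. Hence

$$\langle\Pi_0(z,h),Mz\rangle=\alpha_0(\theta g,u)-(h,m\theta)_\Gamma,\qquad \|\mathcal Lz-\Lambda Mz\|_*\le C\|z\|_2 .\tag{7}$$

The two terms in the first identity come from $i=1$ and $i=2$, respectively. By the trace inequality $\|\theta\|_{2,\Gamma}^2\le C\|z\|_2\|z\|_Z$, the left-hand side of (6) is at most

$$C\nu\big(\|z\|_2^2+\|z\|_2^{1/2}\|z\|_Z^{1/2}+\|\Pi_0(z,h)\|_*\|z\|_2\big)\le C\sqrt\nu\,E.\qquad\blacksquare$$

## 3. The optimal control problem

Fix any target $z_d=(u_d,\theta_d)\in L^2(\Omega;\mathbb R^4)$ and any $\gamma>0$. Consider

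$$(\mathfrak P_\nu)\quad\begin{cases}\text{Minimize}& J(z,h,f)=\frac12\|z-z_d\|_2^2+\|h\|_{2,\Gamma}^2+\frac\gamma2\|f\|_*^2\\[2pt] \text{subject to}&\Pi_\nu(z,h)=f,\quad (z,h,f)\in Z\times\mathfrak H_{\rm ad}\times Z^* .\end{cases}$$

The state need not be determined by the controls. Eliminating $f$, we minimize the continuous quartic polynomial

$$\Phi_\nu(z,h)=J(z,h,\Pi_\nu(z,h))$$

over $Z\times\mathfrak H_{\rm ad}$. The same formula defines $\Phi_0$. Local minimizers refer to the norm of $Z\times L^2(\Gamma)$, on a neighbourhood that may be arbitrarily small.

**Proposition 2** *There is $\nu_*>0$ such that, for $0<\nu\le\nu_*$, the problem $(\mathfrak P_\nu)$ has a solution and, on $Z\times\mathfrak H_{\rm ad}$,*

$$\Big|\Phi_\nu-\Phi_0-\frac\gamma2\nu^2\|\mathcal Lz\|_*^2\Big|\le C\sqrt\nu\,E,\qquad cE\le1+\Phi_\nu\le CE.\tag{8}$$

*Proof.* Expanding $\|\Pi_0+\nu\mathcal Lz\|_*^2$ and using (6) gives the first estimate. The second follows for small $\nu$, so $\Phi_\nu$ is coercive. It is weakly sequentially lower semicontinuous because $Z\subset L^4$ compactly. ∎

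**Remark 3** (*The distributed control.*) Dual energy norms are used as control costs e.g. in [17]. One can also view $(\mathfrak P_\nu)$ as the boundary-control problem of [19] with the state equation penalized in the spirit of Lions [15]; see Remark 14. Isothermal Navier-Stokes flow is covered by $\alpha_0=\alpha_2=0$, $\theta_d=0$, $\mathfrak H_{\rm ad}=\{0\}$.

## 4. Optimality conditions

For $\lambda=(w,\vartheta)\in Z$, define a symmetric $4\times4$ matrix field and a vector field by

$$A(\lambda)=\begin{pmatrix}I+\nabla w+\nabla w^\top&\nabla\vartheta+\alpha_2\vartheta g\\ (\nabla\vartheta+\alpha_2\vartheta g)^\top&1\end{pmatrix},\qquad y(\lambda)=z_d+(0,\alpha_0\,g\cdot w).\tag{9}$$

Note that $\operatorname{tr}A(\lambda)=4$. Green's formula gives

$$-\langle\Pi_0(z,h),\lambda\rangle=\frac12\int_\Omega(A(\lambda)-I)z\cdot z-\alpha_0(\theta,g\cdot w)+(h,\vartheta)_\Gamma .\tag{10}$$

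The *multiplier* of $(z,h)$ is $\lambda=-\gamma\Lambda^{-1}\Pi_\nu(z,h)$. Let $h_\lambda$ be the projection of $-\vartheta|_\Gamma/2$ onto $\mathfrak H_{\rm ad}$. By (10), the first-order necessary conditions are

$$\int_\Omega\big(A(\lambda)z-y(\lambda)\big)\cdot\zeta=\nu\langle\mathcal L\zeta,\lambda\rangle\quad\forall\zeta\in Z,\qquad h=h_\lambda .\tag{11}$$

We call their solutions *extremals*. With primes denoting derivatives in $z$,

$$\Phi_\nu''(z,h)(\zeta,\zeta)=\int_\Omega A(\lambda)\zeta\cdot\zeta+\gamma\|\Pi_\nu'(z)\zeta\|_*^2 .\tag{12}$$

The *index* of an extremal is the largest dimension of a subspace of $Z$ on which (12) is negative definite. Every local minimizer is an extremal of index $0$.

**Lemma 4** (A-priori bound.) *After decreasing $\nu_*$, all extremals with $0<\nu\le\nu_*$ satisfy $E+\|\lambda\|_Z\le C$.*

*Proof.* Differentiate $\Phi_\nu$ in the direction $(u,2\theta)$. Regarding $h$ as an element of $W^{1,2}(\Omega)^*$, we get

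$$\begin{aligned}0={}&(u-u_d,u)+2(\theta-\theta_d,\theta)+\gamma(\Pi_0^1+\nu\mathcal L^1z,\ 2\Pi_0^1+\nu\mathcal L^1z)_*\\&+\gamma(\Pi_0^2+\nu\mathcal L^2z,\ 3\Pi_0^2+2\nu\mathcal L^2z+3h)_* .\end{aligned}$$

By (6), $cE\le C\sqrt E+C\sqrt\nu E$. This bounds $E$, and hence $\lambda$. ∎

We next localize (12). Fix $(z,h)$, and write $A=A(\lambda)$ and $\rho=(1+|z|^2+|\nabla z|^2)^{1/2}$. For unit vectors $a=(a',a_4)\in\mathbb R^3\times\mathbb R$ and $\xi\in\mathbb R^3$ with $\xi\perp a'$, define the $4\times3$ matrix

$$S=\begin{pmatrix}a'\otimes\xi-\xi\otimes a'\\ a_4\,\xi^\top\end{pmatrix}.$$

Then $S\xi=a$. Since the upper block is skew-symmetric, $S\nabla F\in Z$ for every $F\in C_c^\infty(\Omega)$. We call an open cube $Q\subset\Omega$ *stable* if

$$\int_QA\,S\nabla F\cdot S\nabla F+C_0\int_Q\big(\nu^2|\nabla^2F|^2+|u\cdot\nabla F|^2+\rho^2|F|^2\big)\ge0\tag{13}$$

for all such $S$ and all real $F\in C_c^\infty(Q)$. The constant $C_0$ is fixed by the next lemma.

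**Lemma 5** *There is $C_0$, depending only on the data, such that the number of cubes in any disjoint family of unstable cubes is at most the index.*

*Proof.* Let $\zeta=S\nabla F=(\tilde u,\tilde\theta)$. We claim that, for all $\mu\in Z$,

$$|\langle\Pi'_\nu(z)\zeta,\mu\rangle|\le C\int_\Omega\big(\nu|\nabla^2F|+|u\cdot\nabla F|+\rho|F|\big)\big(|\mu|+|\nabla\mu|\big).\tag{14}$$

This is clear for the diffusive term. For the transport terms $(u\cdot\nabla)\zeta$ and $(\tilde u\cdot\nabla)z$, use

$$u\cdot\nabla\partial_jF=\partial_j(u\cdot\nabla F)-\operatorname{div}(F\partial_ju),\qquad (\tilde u\cdot\nabla)z=\sum_{i,j\le3}\partial_j(S_{ij}F\,\partial_iz).$$

The remaining terms have the form $\sigma\partial_jF=\partial_j(\sigma F)-F\partial_j\sigma$ with $|\sigma|+|\nabla\sigma|\le C\rho$. This proves (14).

Let $(S_l,F_l)$ violate (13) on disjoint cubes, and put $\zeta=\sum_lt_lS_l\nabla F_l$. By (14) and the disjointness of the supports, for a suitable $C_0$ the form (12) is at most the sum of $t_l^2$ times the left-hand sides of (13). It is therefore negative definite on these $\zeta$. ∎

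To use (13) we need oscillating functions that are almost constant along streamlines. Only a $W^{1,2}$-bound on the velocity is available, and the frequency must be allowed to be arbitrarily high. Let $Q_1=(-\frac12,\frac12)^3$, and let $\langle\cdot\rangle_Q$ denote the mean over $Q$.

**Lemma 6** (Wave packets.) *For each $\tau\in(0,1)$ there are $\delta\in(0,1)$, $k_0\ge1$ and $C_\tau$ with the following property. Let $e\perp\xi$ be unit vectors, and let $v\in W^{1,2}(Q_1;\mathbb R^3)$ satisfy $\operatorname{div}v=0$, $\langle v\rangle_{Q_1}=e$ and $\|\nabla v\|_2\le\delta$. Then, for every $k\ge k_0$, there is $F\in C_c^\infty(Q_1;\mathbb C)$ with*

$$\begin{gathered}k\|F\|_\infty+\|\nabla F\|_\infty+k^{-1}\|\nabla^2F\|_\infty+k\|v\cdot\nabla F\|_2\le C_\tau,\\ \|\nabla F\otimes\nabla\bar F-\xi\otimes\xi\|_{L^2(Q_1)}\le\tau .\end{gathered}\tag{15}$$

*Proof.* Fix $\chi\in C_c^\infty(Q_1)$ with $0\le\chi\le1$ and $\|\chi^2-1\|_{L^2(Q_1)}\le\tau/2$. Extend $v-e$ to a compactly supported solenoidal field with $W^{1,2}(\mathbb R^3)$-norm at most $C\delta$, see [13; Sect. III.3]. Changing $v$ by $1/k$ in $L^2$ affects only the constant in (15), so we may assume that $v$ is smooth. Choose orthonormal coordinates $x=(t,y)\in\mathbb R\times\mathbb R^2$ with $e=e_1$.

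*Step 1: most streamlines are almost straight.* Let $G$ be a large fixed multiple of the maximal function of $|\nabla v|$. Then $G$ is continuous, $|\nabla v|\le G$, $\|G\|_2\le C\delta$, and

$$|v(x)-v(x')|\le(G(x)+G(x'))\,|x-x'|,$$

cf. [9,20]. Define $Y$ by $\partial_tY=v(Y)$ and $Y(0,y)=(0,y)$. Put $\eta=\sqrt\delta$, $\mathcal C=\{|t|\le1,\ |y|\le1\}$, and

$$\mathcal D=\Big\{(t,y)\in\mathcal C;\ \ |v(0,y)-e|\le\eta,\ \ \Big|\int_0^tG(Y(s,y))\,ds\Big|\le\eta\Big\}.$$

Gronwall's inequality gives $|v(Y)-e|\le C\eta$ on $\mathcal D$. For $(s,y),(s,y')\in\mathcal D$ it also gives $|Y(s,y)-Y(s,y')-(0,y-y')|\le C\eta|y-y'|$. For two points $(t,y),(t',y')\in\mathcal D$, use this with the $s$ between $t$ and $t'$ that is closest to $0$. We obtain

$$|Y(x)-x|\le C\eta,\qquad|Y(x)-Y(x')-(x-x')|\le C\eta|x-x'|\quad\text{on }\mathcal D.\tag{16}$$

Thus $Y$ is injective on $\mathcal D$ for small $\delta$. Since $\operatorname{div}v=0$, its Jacobian is $v_1(0,y)\in[1-\eta,1+\eta]$. Hence $\int_{\mathcal D}G\circ Y\le C\delta$.

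Let $\mathcal G$ be the set of $y$ for which $[-1,1]\times\{y\}\subset\mathcal D$. By the trace theorem, $|v(0,y)-e|>\eta$ only on a set of measure at most $C\eta^2$. For every other $y\notin\mathcal G$ in the unit disc, the integral of $G\circ Y$ over the $y$-section of $\mathcal D$ is at least $\eta$. So $\mathcal G$ fills the disc up to measure $C\eta$. By (16) and the Jacobian bound, $O=Y([-1,1]\times\mathcal G)$ satisfies $|\mathcal C\setminus O|\le C\eta$.

*Step 2: transport and mollification.* Define $W(Y(x))=\chi(x)e^{ik\xi\cdot x}$ for $x\in[-1,1]\times\mathcal G$, and $W=0$ outside $O$. The phase and the Jacobian do not depend on $t$. Changing variables and integrating by parts in $t$ therefore shows that the distribution $\operatorname{div}(vW)$ is a function bounded by $\|\nabla\chi\|_\infty$.

Let $\psi\ge0$ be a radial mollifier supported in the unit ball, and let $c_0=\int\psi(s)e^{-i\xi\cdot s}ds>0$. Put

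$$F(x)=\frac1{c_0k}\int\psi(s)\,W(x-s/k)\,ds,\qquad\text{so that}\qquad\nabla F(x)=\frac1{c_0}\int\nabla\psi(s)\,W(x-s/k)\,ds .$$

For small $\delta$ and large $k_0$, the support of $F$ lies in $Q_1$. The three $L^\infty$-bounds follow from $|W|\le1$. Moreover,

$$c_0k\,v\cdot\nabla F=\int\psi(s)\operatorname{div}(vW)(x-s/k)\,ds+k\int\big(v(x)-v(x-s/k)\big)\cdot\nabla\psi(s)\,W(x-s/k)\,ds .$$

The first term is bounded, and the second has $L^2$-norm at most $C\delta$. This gives the first line of (15).

Let $|s|\le1$ and $k\ge8$. For all $x\in Q_1$ outside a set of measure $C\eta$, both $x$ and $x-s/k$ lie in $O$. For these $x$, (16) gives

$$|W(x-s/k)-e^{-i\xi\cdot s}W(x)|\le C_\tau(\eta+1/k).$$

As $\int\nabla\psi(s)e^{-i\xi\cdot s}ds=ic_0\xi$, it follows that $\|\nabla F-i\xi W\|_{L^2(Q_1)}\le C_\tau(\sqrt\eta+1/k)$. Similarly $\||W|-\chi\|_{L^2(Q_1)}\le C_\tau\sqrt\eta$. These constants do not depend on $\delta$ or $k$, and all the functions involved are bounded. The second line of (15) follows for small $\delta$ and large $k_0$. ∎

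**Proposition 7** (Convexity as a 2nd-order necessary condition.) *Let $Q$ be a stable cube of side $\ell$. For every $\tau\in(0,1)$ and every unit vector $a\in\mathbb R^4$,*

$$\langle A\rangle_Q\,a\cdot a\ge-C\tau\langle|A|^2\rangle_Q^{1/2}-C_\tau\Big(\nu\langle\rho^2\rangle_Q^{1/2}+\frac\nu\ell|\langle u\rangle_Q|+\frac{\nu^2}{\ell^2}\Big).\tag{17}$$

*Proof.* Take $\delta,k_0$ from Lemma 6 and put $N=\tau^{-1}\langle\rho^2\rangle_Q^{1/2}$. For a subcube $Q'$, let $x_0$ be its centre, $r$ its side, and $U=|\langle u\rangle_{Q'}|$. Subdivide $Q$ dyadically, stopping at $Q'$ as soon as one of the following holds:

$$\text{(i) }\ \langle\rho^2\rangle_{Q'}>N^2,\qquad\text{(ii) }\ rN\le\delta U,\qquad\text{(iii) }\ r^2N\le\nu .$$

By (iii), this produces a finite partition. The type of a cube is the first condition that it satisfies. Cubes of type (i) have total volume at most $\tau^2|Q|$, so they contribute at most $\tau\langle|A|^2\rangle_Q^{1/2}$ to $|\langle A\rangle_Q|$. For the other cubes we claim

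$$\langle A\rangle_{Q'}\,a\cdot a\ge-C\tau\langle|A|^2\rangle_{Q'}^{1/2}-C_\tau\Big(\nu N+\frac{\nu U}r+\frac{\nu^2}{r^2}\Big).\tag{18}$$

For type (ii), put $v(x)=u(x_0+rx)/U$ and $e=\langle u\rangle_{Q'}/U$. Choose a unit vector $\xi$ orthogonal to both $e$ and $a'$. *This choice requires three dimensions.* Take $F$ from Lemma 6, insert the real and imaginary parts of $rF((x-x_0)/r)$ into (13), and add. After division by $|Q'|$, the first term differs from $\langle A\rangle_{Q'}a\cdot a$ by at most $C\tau\langle|A|^2\rangle_{Q'}^{1/2}$. The second is at most

$$C_\tau\Big(\frac{\nu^2k^2}{r^2}+\frac{U^2+r^2N^2}{k^2}\Big).$$

Since $rN\le U$, the choice $k^2=k_0^2+Ur/\nu$ gives (18).

For type (iii), we have $U<rN/\delta$, so $\langle|u|^2\rangle_{Q'}\le C_\tau r^2N^2$ by Poincaré's inequality. Use Lemma 6 with any $\xi\perp a'$, a constant field $v=e\perp\xi$, and $k=k_0$. The second term is now at most $C_\tau(\nu^2/r^2+r^2N^2)$, and $r^2N^2\le\nu N$. This again gives (18).

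If $Q'\ne Q$, its parent satisfies none of (i)–(iii). Poincaré's inequality on the parent then gives $U\le C_\tau rN$, and also $\nu<4r^2N$. So the last bracket in (18) is at most $C_\tau\nu N$. Summing over the partition and using the Cauchy-Schwarz inequality proves (17). ∎

## 5. The increment formula

Put

$$q_\lambda(z)=\int_\Omega\Big(\frac12A(\lambda)z\cdot z-y(\lambda)\cdot z\Big),\qquad\beta(\lambda)=\min_{h\in\mathfrak H_{\rm ad}}\big(\|h\|_{2,\Gamma}^2+(h,\vartheta)_\Gamma\big).$$

The minimum is attained at $h_\lambda$. By (10), for all $z,\lambda\in Z$, $h\in\mathfrak H_{\rm ad}$ and $f\in Z^*$,

$$\begin{aligned}J(z,h,f)-\langle\Pi_0(z,h)-f,\lambda\rangle={}&\tfrac12\|z_d\|_2^2+q_\lambda(z)+\|h\|_{2,\Gamma}^2+(h,\vartheta)_\Gamma\\&+\tfrac\gamma2\|f+\gamma^{-1}\Lambda\lambda\|_*^2-\tfrac1{2\gamma}\|\lambda\|_Z^2 .\end{aligned}\tag{19}$$

This exact quadratic expansion is the identity behind the increment formula in [19; Lemma 8]. It is convex in $z$ when $\lambda$ lies in the closed convex set

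$$\mathcal K=\{\lambda\in Z;\ A(\lambda)\ge0\text{ a.e. in }\Omega\}.$$

In the $L^2$-tracking case, the smallness condition [19; (31)] implies $\lambda\in\mathcal K$. On $\mathcal K$ we have $0\le A(\lambda)\le4I$, since the trace is $4$. Define there

$$D(\lambda)=\tfrac12\|z_d\|_2^2+\inf_Hq_\lambda+\beta(\lambda)-\tfrac1{2\gamma}\|\lambda\|_Z^2 .\tag{20}$$

**Lemma 8** (Lower bound.) *The function $D$ has a unique maximizer $\bar\lambda\in\mathcal K$. Put $D^*=D(\bar\lambda)$, $\bar h=h_{\bar\lambda}$ and $\bar f=-\gamma^{-1}\Lambda\bar\lambda$. For $\nu\le\nu_*$ and all $(z,h)\in Z\times\mathfrak H_{\rm ad}$,*

$$\begin{aligned}\Phi_\nu(z,h)-D^*+C\sqrt\nu\,E\ge{}&\big(q_{\bar\lambda}(z)-\inf_Hq_{\bar\lambda}\big)+\|h-\bar h\|_{2,\Gamma}^2\\&+\tfrac\gamma2\|\Pi_0(z,h)-\bar f\|_*^2+\tfrac\gamma2\nu^2\|\mathcal Lz\|_*^2 .\end{aligned}\tag{21}$$

*Proof.* The infimum in (20) may be taken over $Z$. Both it and $\beta$ are infima of continuous affine functions of $\lambda$. Thus $D$ is upper semicontinuous and strongly concave, tends to $-\infty$ at infinity, and is finite at $0$. This gives the unique maximizer. For (21), use (19) with $\lambda=\bar\lambda$ and $f=\Pi_0(z,h)$, and then (8). ∎

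**Theorem 9** (From local to global optimality.) *In the three-dimensional setting of Sections 2–3, let $\nu_n\to0$ and let $(z_n,h_n)$ be extremals of $(\mathfrak P_{\nu_n})$ with indices $i_n$. If*

$$\nu_n\|z_n\|_Z\to0\qquad\text{and}\qquad\nu_n^3(1+\|z_n\|_6)^3\,i_n\to0,\tag{22}$$

*then $\Phi_{\nu_n}(z_n,h_n)\to D^*$.*

*Proof.* By Lemmas 4 and 8, the lower limit is at least $D^*$. For the upper limit we may pass to a subsequence. So assume $z_n\rightharpoonup z$ in $H$ and $\lambda_n\rightharpoonup\lambda$ in $Z$. Then $A_n=A(\lambda_n)\rightharpoonup A(\lambda)$ and $y_n=y(\lambda_n)\to y=y(\lambda)$ in $L^2$. Also $\beta(\lambda_n)\to\beta(\lambda)$ by compactness of the trace.

From (19), and (11) with $\zeta=z_n$,

$$\Phi_{\nu_n}(z_n,h_n)=\tfrac12\|z_d\|_2^2-\tfrac12(y_n,z_n)+\beta(\lambda_n)-\tfrac1{2\gamma}\|\lambda_n\|_Z^2-\tfrac{\nu_n}2\langle\mathcal Lz_n,\lambda_n\rangle .$$

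The last term tends to zero. Hence the upper limit is at most $D(\lambda)\le D^*$, provided we show

$$\lambda\in\mathcal K\qquad\text{and}\qquad2(y,v)-(A(\lambda)v,v)\le(y,z)\quad\forall v\in H.\tag{23}$$

*Step 1: the limit multiplier lies in $\mathcal K$.* By (22), we can choose lengths $\ell_n$ with

$$\nu_n/\ell_n\to0,\qquad\ell_n(1+\|z_n\|_Z)\to0,\qquad\ell_n^3(1+\|z_n\|_6)^3\,i_n\to0.\tag{24}$$

Let $Q_n(x)$ be the open axis-parallel cube with centre $x$ and side $\ell_n$. Let $\mathcal M_n$ be the convolution operator $(\mathcal M_n\sigma)(x)=\langle\sigma\rangle_{Q_n(x)}$.

Among the cubes $Q_n(x)$ with $\operatorname{dist}(x,\Gamma)>\ell_n$, $x\in\Omega$, choose a maximal disjoint family of unstable ones. Let $\mathcal N_n$ be the union of their doubles. Lemma 5 gives $|\mathcal N_n|\le8\ell_n^3i_n\to0$, and

$$\|z_n\|_{L^2(\Omega\cap\mathcal N_n)}\le|\mathcal N_n|^{1/3}\|z_n\|_6\to0 .$$

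By maximality, $Q_n(x)$ is stable for every $x$ in $\Omega_n=\{x\in\Omega;\ \operatorname{dist}(x,\Gamma)>\ell_n\}\setminus\mathcal N_n$.

Take the $L^2(\Omega_n)$-norm in $x$ of the bound (17), let $n\to\infty$, and then let $\tau\to0$. This shows that the negative part of $\mathcal M_nA_n$ tends to zero in $L^2(\Omega_n)$. Define $P_n$ on $\Omega_n$ by truncating the eigenvalues of $\mathcal M_nA_n$ to $[0,4]$, and put $P_n=0$ elsewhere. Since $\operatorname{tr}\mathcal M_nA_n=4$, we have $\|P_n-\mathcal M_nA_n\|_{L^2(\Omega_n)}\to0$. Consequently, for every open $\Omega'\Subset\Omega$,

$$P_n-\mathcal M_nA_n\to0\quad\text{and}\quad(P_n-\mathcal M_nA_n)z_n\to0\qquad\text{in }L^1(\Omega').\tag{25}$$

It follows that $P_n\to A(\lambda)$ weakly* in $L^\infty(\Omega)$, so $\lambda\in\mathcal K$.

*Step 2: the averaged adjoint equation.* By (11) and de Rham's theorem,

$$A_nz_n-y_n+\nu_n(\Delta w_n,\kappa_0\Delta\vartheta_n)=(\nabla\pi_n,0)$$

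in distributions. Apply $\mathcal M_n$. By (24),

$$\|\mathcal M_n(A_nz_n)-(\mathcal M_nA_n)z_n\|_{L^1(\Omega')}\le C\ell_n\|A_n\|_2\|\nabla z_n\|_2\to0,$$

$$\nu_n\|\Delta\mathcal M_n\lambda_n\|_{L^2(\Omega')}\le C(\nu_n/\ell_n)\|\nabla\lambda_n\|_2\to0 .$$

Together with (25), this gives on $\Omega'$

$$P_nz_n-y=(\nabla\mathcal M_n\pi_n,0)+e_n,\qquad e_n\in L^2(\Omega'),\quad e_n\to0\text{ in }L^1(\Omega').\tag{26}$$

Let $\mathbb P$ be the orthogonal projection onto $H$, and put $r_n=\mathbb P(P_nz_n-y)$. This sequence is bounded in $L^2$. By (26) and the density of compactly supported smooth fields in $H$, it tends weakly to zero. We claim that

$$r_n\to0\quad\text{in }L^{3/2}(\Omega).\tag{27}$$

It suffices to prove local convergence in measure. For the fourth component this follows from (26). Let $r_n',e_n'$ denote the first three components, and let $\tilde r_n$ be the Helmholtz projection in $\mathbb R^3$ of $1_{\Omega'}e_n'$. That projection is of weak type $(1,1)$, see [20], and maps test functions to bounded functions. So $\tilde r_n\to0$ in measure and in distributions. The field $r_n'-\tilde r_n$ is divergence-free and curl-free in $\Omega'$, hence harmonic. It tends to zero in distributions, and therefore locally uniformly. This proves (27).

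*Step 3: the inequality in (23).* This is a degenerate version of the arithmetic-mean bound in homogenization [22], and we prove it directly. Replace $y$ by $\mathbb Py$, which does not change (23). The operators $T_n=\mathbb PP_n$ are self-adjoint on $H$, with $0\le T_n\le4$ and $T_nz_n=y+r_n$.

The Helmholtz projection of a bounded smooth domain is bounded on $L^{3/2}$, see [12]. Hence (27) gives $T_n^jr_n\to0$ in $L^{3/2}$, and so weakly in $L^2$, for each $j\ge0$. Fix $\mu>0$ and put $x_n=(T_n+\mu)^{-1}y$. Approximating $1/(t+\mu)$ uniformly on $[0,4]$ by polynomials, we get $(r_n,x_n)\to0$. Therefore

$$(y,x_n)=(z_n,T_nx_n)+o(1)=(z_n,y)-\mu(z_n,x_n)+o(1).$$

Since $\|T_nx_n\|_2\le\|y\|_2$, we have $\mu\|x_n\|_2^2\le(y,x_n)\le C+o(1)$, with $C$ independent of $\mu$. Thus $\limsup_n(y,x_n)\le(y,z)+C\sqrt\mu$. Completing the square gives

$$2(y,v)-(P_nv,v)-\mu\|v\|_2^2\le(y,x_n)\qquad\forall v\in H .$$

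Let $n\to\infty$ and then $\mu\to0$ to obtain (23). ∎

**Corollary 10** *In the same setting, $\min\Phi_\nu\to D^*$ as $\nu\to0$. Local minimizers $(z_n,h_n)$ of $(\mathfrak P_{\nu_n})$, with $\nu_n\to0$, satisfy*

$$\Phi_{\nu_n}(z_n,h_n)-\min\Phi_{\nu_n}\to0\quad\Longleftrightarrow\quad\nu_n\|z_n\|_Z\to0 .$$

*In that case $h_n\to\bar h$ in $L^2(\Gamma)$, $f_n\to\bar f$ in $Z^*$, and $\lambda_n\to\bar\lambda$ in $Z$.*

*Proof.* Pointwise convergence gives $\limsup_{\nu\to0}\min\Phi_\nu\le\inf\Phi_0$. By (8) and Lemma 4, a global minimizer satisfies

$$\min\Phi_\nu\ge\inf\Phi_0+c\nu^2\|z\|_Z^2-C\sqrt\nu .$$

So global minimizers satisfy (22), and $\min\Phi_\nu\to D^*$. The implication $\Leftarrow$ is Theorem 9 with $i_n=0$. The remaining assertions follow from (21). ∎

We do not know whether every sequence of local minimizers has vanishing diffusive fluxes. Continuation removes the need for this hypothesis.

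**Theorem 11** (Continuation.) *In the three-dimensional setting of Sections 2–3, there is a sequence $\omega_j\to0$, depending only on the fixed data, with the following property. Let $0<\nu_0\le\nu_*$ and $\nu_j=2^{-j}\nu_0$. Let $(z_j,h_j)$ be any local minimizers of $(\mathfrak P_{\nu_j})$, or merely extremals of index $0$, such that*

$$\Phi_{\nu_{j+1}}(z_{j+1},h_{j+1})\le\Phi_{\nu_{j+1}}(z_j,h_j).\tag{28}$$

*Then, with $f_j=\Pi_{\nu_j}(z_j,h_j)$,*

$$\Phi_{\nu_j}(z_j,h_j)-\min\Phi_{\nu_j}+\|h_j-\bar h\|_{2,\Gamma}^2+\|f_j-\bar f\|_*^2\le\omega_j .$$

Condition (28) holds for any descent method started from the previous state and heating.

*Proof.* Write $m_j=\Phi_{\nu_j}(z_j,h_j)$. Apply (8) to $(z_j,h_j)$ at both $\nu_j$ and $\nu_{j+1}$. With (28) and Lemma 4, this yields

$$m_{j+1}\le m_j-c\,\nu_j^2\|z_j\|_Z^2+C\sqrt{\nu_j},\qquad0\le m_j\le C .\tag{29}$$

Hence $\sum_j\nu_j^2(1+\|z_j\|_Z)^2\le C_1$, with $C_1$ independent of $\nu_0$ and of the choices made.

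Let $\varepsilon>0$. Theorem 9 gives, by contradiction, a $\delta>0$ such that every extremal of index $0$ with $\nu(1+\|z\|_Z)\le\delta$ has cost at most $D^*+\varepsilon$. Choose $j_0$ with $2^{-j_0}\nu_*\le\varepsilon^2$. Some $j_1$ between $j_0$ and $j_0+C_1\delta^{-2}+1$ satisfies $\nu_{j_1}(1+\|z_{j_1}\|_Z)\le\delta$. By (29), $m_j\le D^*+C\varepsilon$ for all $j\ge j_1$. For these $j$, (21) gives $\min\Phi_{\nu_j}\ge D^*-C\varepsilon$ and bounds both control terms by $C\varepsilon$. ∎

The steady states found in this way are also asymptotically optimal among time-periodic flows.

**Corollary 12** *For every $\varepsilon>0$, the following holds for all small $\nu$ and all $T>0$. Let $z\in L^2(0,T;Z)\cap L^\infty(0,T;H)$ be a $T$-periodic weak solution of $\partial_tz+\Pi_\nu(z,h)=f$, with $h(t)\in\mathfrak H_{\rm ad}$ and $f\in L^2(0,T;Z^*)$. Assume the energy inequality $\int_0^T\langle\Pi_\nu(z,h)-f,Mz\rangle\,dt\le0$, which is an equality for smooth solutions. Then*

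$$\frac1T\int_0^TJ(z,h,f)\,dt\ge\min\Phi_\nu-\varepsilon .$$

*Proof.* We may assume that the mean cost is at most $D^*+1$. By (7) and the energy inequality, the time mean $\hat z$ satisfies $\|\hat z\|_2+\nu\|\hat z\|_Z\le C$. So $\nu\hat z\rightharpoonup0$ in $Z$ along any sequence of such solutions with $\nu\to0$. Average (19) with $\lambda=\bar\lambda$ and use periodicity. The mean cost is then at least $D^*-\nu\langle\mathcal L\hat z,\bar\lambda\rangle=D^*-o(1)$, and Corollary 10 concludes the proof. ∎

**Remark 13** (*The index condition is sharp.*) The second quantity in (22) cannot be assumed merely bounded. Let $\Omega$ be a spherical shell, $b_0$ constant, $\alpha_0=\alpha_2=0$, $z_d=0$ and $\mathfrak H_{\rm ad}=\{h\}$. Take $h$ equal to zero on one sphere and to a large constant on the other.

The minimizer $\theta_\nu$ of the quadratic function $\Phi_\nu((0,\cdot),h)$ is radial. Since radial vector fields are gradients, $(z_\nu,h)$ with $z_\nu=(0,\theta_\nu)$ is an extremal. The identity $\|z_\nu\|_2^2+\gamma\nu^2\|z_\nu\|_Z^2=\gamma\nu(h,\theta_\nu)_\Gamma$ and the trace inequality show that its left-hand side is $O(\nu)$. Hence $\nu\|z_\nu\|_Z\to0$ and, by radial symmetry, $\|z_\nu\|_\infty^2\le C\|z_\nu\|_2\|z_\nu\|_Z\le C$.

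The form (12) is therefore at least $c\nu^2\|\zeta\|_Z^2-\int(|A|+C)|\zeta|^2$. After extension to $\mathbb R^3$, the Cwikel-Lieb-Rozenblum bound [18; Thm. XIII.12] shows that the index is at most $C\nu^{-3}\int_\Omega(|A|+C)^{3/2}\le C\nu^{-3}$. However, the multipliers converge to $(0,\vartheta)=\gamma\Lambda^{-1}(0,h)$, and $\|\nabla\vartheta\|_\infty>1$ for large $h$. This limit is not in $\mathcal K$, so by (21) the costs do not tend to $D^*$.

**Remark 14** (*Vanishing distributed control.*) Let $0\in\mathfrak H_{\rm ad}$. As $\gamma\to\infty$, the value $D^*$ increases to some $D^*_\infty\le\frac12\|z_d\|_2^2$. By Corollary 10, every sequence with $\nu_n\to0$ and $\|\Pi_{\nu_n}(z_n,h_n)\|_*\to0$ satisfies $\liminf J(z_n,h_n,0)\ge D_\infty^*$. A diagonal sequence with $\gamma\to\infty$ attains this bound. Thus $D^*_\infty$ is the exact limiting value of the boundary-control problem when vanishing residuals in $Z^*$ are tolerated. With $f=0$ exactly, we only know that it is a lower bound.

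## 6. The planar case

The definitions of Sections 2–3 also make sense in two dimensions, where the conclusions fail.

**Theorem 15** *Let $\Omega\subset\mathbb R^2$ be a bounded smooth domain, $\alpha_0=\alpha_2=0$, $\mathfrak H_{\rm ad}=\{0\}$ and $\gamma=1$. There are a smooth target $(u_d,0)$, a constant $c>0$ and, for all small $\nu$, local minimizers $(z_\nu,0)$ such that $z_\nu$ converges in $Z$ and*

$$\Phi_{\nu/2}(z_{\nu/2},0)\le\Phi_{\nu/2}(z_\nu,0),\qquad\Phi_\nu(z_\nu,0)\ge\min\Phi_\nu+c .$$

*Proof.* For a matrix field $\sigma\in L^2$, define $\mathcal R\sigma\in V$ by $(\nabla\mathcal R\sigma,\nabla v)=(\sigma,\nabla v)$ for all $v\in V$. Put $[\sigma]=\|\nabla\mathcal R\sigma\|_2\le\|\sigma\|_2$. For each $u$ the best temperature is $\theta=0$, so it suffices to study

$$\Psi_\nu(u)=\tfrac12\|u-u_d\|_2^2+\tfrac12[u\otimes u]^2+\tfrac{\nu^2}2\|\nabla u\|_2^2 .$$

Given $u\in V\cap C_c^\infty$, put $w=\mathcal R(u\otimes u)$, $A=I+\nabla w+\nabla w^\top$ and $u_d=Au$. Write $B\phi=u\otimes\phi+\phi\otimes u$. Then

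$$\Psi_\nu(u+\phi)-\Psi_\nu(u)=\tfrac12(A\phi,\phi)+\tfrac12[B\phi+\phi\otimes\phi]^2+\tfrac{\nu^2}2\|\nabla\phi\|_2^2-\nu^2(\Delta u,\phi).\tag{30}$$

We shall choose $u$ so that

$$(A\phi,\phi)+\tfrac12[B\phi]^2\ge\tfrac14\|\phi\|_2^2\quad\forall\phi\in V,\qquad\text{but}\qquad\inf_V\Psi_0<\Psi_0(u).\tag{31}$$

This suffices. Indeed, $\|\phi\|_4^4\le C\|\phi\|_2^2\|\nabla\phi\|_2^2$ in two dimensions. So on the set $\{\phi\in V;\ \|\phi\|_2\le c_1\nu\}$, with $c_1$ small, (30) is at least

$$\tfrac18\|\phi\|_2^2+\tfrac{\nu^2}4\|\nabla\phi\|_2^2-C\nu^2\|\phi\|_2 .$$

A minimizer $\phi_\nu$ over this set therefore satisfies $\|\phi_\nu\|_2\le C\nu^2$ and $\|\nabla\phi_\nu\|_2\le C\nu$. For small $\nu$, it is an interior point and also belongs to the set for $\nu/2$. Then $z_\nu=(u+\phi_\nu,0)$ has all the stated properties.

*Step 1: a periodic Euler flow.* Let $\nabla^\perp=(-\partial_2,\partial_1)$ and $\psi=\sin x_2+\frac1{10}\sin\frac{3x_1+4x_2}5$. As $\Delta\psi=-\psi$, the field $\nabla^\perp\psi$ is a steady Euler flow with periodic pressure. The set $\{|\psi|<\frac12,\ \partial_2\psi>0\}$ consists of bands bounded by streamlines that are graphs over $x_1$, one band per period $2\pi$ in $x_2$.

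Reverse the velocity on these bands. This preserves incompressibility and the tensor $\nabla^\perp\psi\otimes\nabla^\perp\psi$, and produces the mean velocity $e_1/\pi$. Multiplying by $\pi$, we get a bounded periodic weak Euler flow $v$ with mean $e_1$. Its covariance $R=\langle v\otimes v\rangle-e_1\otimes e_1$ has $R_{12}=-\pi^2\langle\partial_1\psi\,\partial_2\psi\rangle\ne0$, where $\langle\cdot\rangle$ is the periodic mean.

*Step 2: the state.* Assume $0\in\Omega$, and let $\mathbb B_r$ be the disc of radius $r$ about $0$. Take $\Theta\in C_c^\infty(\mathbb B_1)$ with $\partial_1\partial_2^2\Theta(0)=1$, and put

$$X=K\epsilon^2\nabla^\perp\big(\Theta(x_1,x_2/\epsilon)\big),\qquad W=\partial_1X,\qquad A_W=I+\nabla W+\nabla W^\top .$$

The diagonal entries of $A_W$ are $1+O(K\epsilon)$, and $(A_W)_{12}(0)=-K+O(K\epsilon^2)$. Fix $K$ with $2KR_{12}>\operatorname{tr}R$, and then $\epsilon$ so small that

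$$(A_W)_{11}\ge\tfrac34\ \text{ everywhere},\qquad A_W(0):R<0 .\tag{32}$$

Let $u_0\in C_c^\infty(\Omega)$ be a circular vortex with $u_0(0)=e_1$. It is a steady Euler flow, so $\mathcal R(u_0\otimes u_0)=0$. For large $U$, put $r=U^{-3}$, $\Xi=\Delta X$, and

$$u(x)=Uu_0(x)+U^{-1}\Xi(x/r).$$

Then $u\otimes u=U^2u_0\otimes u_0+(e_1\otimes\Xi+\Xi\otimes e_1+\mathcal E)(x/r)$, where $\mathcal E$ is supported in $\mathbb B_1$ and $\|\mathcal E\|_{C^1}\le CU^{-2}$. Since $\operatorname{div}(e_1\otimes\Xi+\Xi\otimes e_1)=\Delta W$, we get $w=rW(\cdot/r)+\mathcal R(\mathcal E(\cdot/r))$.

The $W^{1,4}$- and $W^{2,4}$-estimates for the Stokes system [13; Thm. IV.6.1] and interpolation give $\|\nabla\mathcal R\sigma\|_\infty\le C\|\sigma\|_4^{1/2}\|\sigma\|_{W^{1,4}}^{1/2}$. Hence $A=A_W(\cdot/r)+O(U^{-2})$ uniformly on $\Omega$.

*Step 3: the first part of (31).* By (32),

$$(A\phi,\phi)\ge\big(\tfrac12-CU^{-2}\big)\|\phi\|_2^2-C\|\phi_2\|_{L^2(\mathbb B_r)}^2 .$$

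Put $\varrho=U^{-2}$, so that $|u-Ue_1|\le C/U$ on $\mathbb B_\varrho$. Decompose $\phi_2=\mathfrak h+\Delta\omega$ orthogonally in $L^2(\mathbb B_\varrho)$, with $\mathfrak h$ harmonic and $\omega\in W_0^{2,2}(\mathbb B_\varrho)$. The field $\tilde v=\nabla^\perp\omega\in V$ satisfies $\|\nabla\tilde v\|_2=\|\Delta\omega\|_2$. Since $(\phi,\nabla\tilde v_1)=0$,

$$(e_1\otimes\phi+\phi\otimes e_1,\nabla\tilde v)=(\phi,\partial_1\tilde v-\nabla\tilde v_1)=(\phi_2,\Delta\omega)=\|\Delta\omega\|_2^2 .$$

Thus $U\|\Delta\omega\|_2\le[B\phi]+CU^{-1}\|\phi\|_2$. Also $\|\mathfrak h\|_{L^2(\mathbb B_r)}\le C(r/\varrho)\|\phi\|_2$. Together these give

$$\|\phi_2\|_{L^2(\mathbb B_r)}\le CU^{-1}\big([B\phi]+\|\phi\|_2\big),$$

and the first part of (31) follows for large $U$.

*Step 4: a better state.* Rotate and scale $v$ so that its mean is $u(0)$, and call the new covariance $R'$. Since $R'/U^2\to R$, (32) gives $A(0):R'<0$ for large $U$. Fix such a $U$, and write

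$$v=u(0)+\nabla^\perp\tilde\psi,\qquad v\otimes v-u(0)\otimes u(0)=R'+\Sigma-\tilde pI .$$

Here $\tilde\psi$ is periodic and Lipschitz, $\tilde p$ is the pressure, and $\Sigma$ is bounded, periodic, divergence-free and of mean zero.

Let $\mathcal O$ be the rectangle centred at $0$ with sides $s$ and $s^2$ along the eigenvectors of $R'$. For $\chi\in C_c^\infty(\mathcal O)$ with $0\le\chi\le1$, put $\phi=\nabla^\perp(\varepsilon\chi\tilde\psi(\cdot/\varepsilon))$. On $\mathcal O$,

$$B\phi+\phi\otimes\phi=\chi\,(R'+\Sigma-\tilde pI)(\cdot/\varepsilon)+O(s+1-\chi)+O_\chi(\varepsilon).$$

The seminorm $[\cdot]$ vanishes on scalar multiples of $I$. Moreover $[\chi\Sigma(\cdot/\varepsilon)]\to0$ as $\varepsilon\to0$, because the divergence of this field tends weakly to zero in $L^2$.

Next, $R'=c_2I+c_3\,\mathbf t\otimes\mathbf t$, where $\mathbf t$ is the long direction of $\mathcal O$. So for $\tilde v\in V$, the integral $(R'1_{\mathcal O},\nabla\tilde v)$ reduces to integrals of $\tilde v$ over the two short sides. Traces of $W^{1,2}$-functions on lines belong to $L^8$, whence $[R'1_{\mathcal O}]\le Cs^{7/4}$.

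Let $\varepsilon\to0$ and then $\chi\to1_{\mathcal O}$. The upper limit of the right-hand side of (30) with $\nu=0$ is at most

$$\tfrac12s^3A(0):R'+Cs^{7/2},$$

which is negative for small $s$. That right-hand side is continuous in $\phi\in L^4$. Mollification therefore gives $\phi\in V$ with $\Psi_0(u+\phi)<\Psi_0(u)$, completing (31). ∎
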